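\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sparse Inverse Covariance Models: Geodesic Distortion and Long Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeros in an inverse covariance are destroyed by the geodesics along which the negative log-likelihood of the multivariate generalized Gaussian distribution (MGGD) is convex. We measure this failure by the distortion of a graphical model: the factor by which large distances can grow when curves must stay in the model. We first show that the tridiagonal model in dimension $p$ has distortion $(2-\sqrt2)\sqrt{\log_2p}$ up to a bounded additive term, and that, to this accuracy, no tree is worse. We then bound the distortion of every graph in terms of its tree-depth. Consequently, a class of sparse graphs has bounded distortion if and only if its paths have bounded length, whether or not the graphs are chordal.
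\end{abstract}

\section{Introduction}

Much of robust covariance estimation is organized around the affine invariant geometry of positive definite matrices \cite{Wiesel}. Zhang, Wiesel and Greco \cite{ZWG} proved that the MGGD negative log-likelihood is convex along its geodesics. They also observed that these geodesics do not respect sparsity, and for chordal patterns they used straight lines between Cholesky factors instead. Their observation raises a quantitative question. How much longer must a curve be if it has to stay sparse, and which feature of the graph is responsible? The lengths being compared are the Rao distances of the graphical model and of the full model. They matter whenever one moves between models in small steps. For example, squared length governs the variance of path sampling \cite{GM}.

Our first results concern trees, and in particular the tridiagonal model, i.e., time varying autoregression of order one. Rao distances in submodels are rarely explicit, and the available bounds are reviewed in \cite{Nielsen}. The standard lower bound is the ambient distance \cite{CO}, which cannot detect distortion. The standard upper bound, the square root of the Jeffreys divergence, is exponential in the ambient distance. Intrinsic and ambient geometries of the normal family were compared asymptotically in \cite{GQ}, and lengths of central paths were compared with distances in \cite{NT}. Other works preserve sparsity by changing the geometry, through Thompson geodesics \cite{MDVS} or Cholesky type means \cite{Koufany}. We keep the geometry and find the distortion of the tridiagonal model with its exact leading constant. The main difficulty is the lower bound, which must hold for every curve in the model.

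We then turn to arbitrary graphs. In view of \cite{ZWG}, one might expect chordality to be the dividing line. We show that among sparse graphs the only obstruction is a long path. Bands and grids have unbounded distortion, whereas a few hubs joined to many small blocks have bounded distortion, even when the graph is not chordal. We know of no earlier result relating this distortion to the structure of the graph.

Section~\ref{prel} fixes the definitions. Trees are treated in Section~\ref{trees} and general graphs in Section~\ref{general}. Section~\ref{disc} lists limitations and open problems, and the appendix proves three elementary lemmas.

We identify a matrix with its quadratic form, write $K[U]$ for a principal submatrix, and let $x_\pm=\max(\pm x,0)$. The path on $p$ vertices is $P_p$. The symbols $O(\cdot)$, $\lesssim$ and $\approx$ hide positive constants that depend on $p$ only. For matrices, the last two refer to the semidefinite order.

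\section{Preliminaries}\label{prel}

\subsection{Geodesic distortion}
A curve $K(t)\succ0$ has length $\int\|\dot K\|_K\,dt$, where $\|X\|_K=\|K^{-1/2}XK^{-1/2}\|_F$. The resulting distance is $d(K_0,K_1)=\|\ell\|$, where $\ell$ lists the logarithms of the eigenvalues of $K_0^{-1}K_1$ \cite[Ch.~6]{Bhatia}. Let $\M(G)$ be the set of $K\succ0$ with $K_{ij}=0$ for all distinct nonadjacent vertices $i,j$ of $G$. Let $d_G$ be the infimum of lengths of curves in $\M(G)$. The \emph{distortion} of $G$ is
\[
\delta(G)=\limsup_{\substack{K_0,K_1\in\M(G)\\ d(K_0,K_1)\to\infty}}\frac{d_G(K_0,K_1)}{d(K_0,K_1)} .
\]
A geodesically convex model has $\delta(G)=1$.

The distortion does not depend on the shape $\beta$ of the MGGD. With $H=K^{-1/2}\dot KK^{-1/2}$ and $H_0$ its traceless part, the Fisher metric is \cite{VS}
\[
\frac{p+2\beta}{2p+4}\tr H_0^2+\frac{\beta}{2p}(\tr H)^2 .
\]
Thus $\M(G)$ is the Riemannian product of a line and its unit determinant slice. The distortion is that of the slice, whose metric is merely rescaled by $\beta$.

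\begin{proposition}\label{basic}
(i) If $K\preceq K'$ then $\|X\|_{K'}\le\|X\|_K$. If $K\approx K'$ in $\M(G)$ then $d_G(K,K')=O(1)$.

(ii) Taking principal submatrices does not increase lengths, and $\delta(G')\le\delta(G)$ for every induced subgraph $G'$.

(iii) If $S=K_0+K_1$, then $d(K_0,S)=\|\ell_+\|+O(1)$ and $d(K_1,S)=\|\ell_-\|+O(1)$. Their sum is at most $\sqrt2\,d(K_0,K_1)+O(1)$.
\end{proposition}
\begin{IEEEproof}
In (i) and (ii), the whitened matrix $H$ is replaced by $V^THV$ for a contraction $V$. The second claim of (i) follows by using a segment, and that of (ii) by padding with an identity block. Part (iii) is the estimate $\log(1+e^x)=x_++O(1)$.
\end{IEEEproof}

\subsection{Chordal graphs and elimination forests}
Once the variables are ordered, every $K\succ0$ has a unique Cholesky form
\begin{equation}\label{ar}
K(a,s)=\sum_je^{-s_j}(x_j-a_j^Tx)^2 ,
\end{equation}
with $a_j$ supported on the vertices before $j$. If $x$ is Gaussian with covariance $K^{-1}$, then $e^{s_j}$ is the conditional variance of $x_j$ given the earlier variables. Write $K=CC^T$, where the $j$th entry of $C^Tx$ is $e^{-s_j/2}(x_j-a_j^Tx)$. Then $\|\dot K\|_K=\|Z+Z^T\|_F$ for the triangular matrix $Z=\dot C^TC^{-T}$, that is,
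\begin{equation}\label{metric}
\|\dot K\|_K^2=\sum_j\dot s_j^2+2\sum_je^{-s_j}\Var(\dot a_j^Tx).
\end{equation}
In particular, for every ordering,
\begin{equation}\label{piv}
\|s^0-s^1\|\le d\big(K(a^0,s^0),K(a^1,s^1)\big).
\end{equation}
If $G$ is chordal, we use the reverse of a perfect elimination order. Then $K\in\M(G)$ exactly when each $a_j$ is supported on the earlier neighbors of $j$ \cite[Prop.~4]{ZWG}.

An \emph{elimination forest} of $G$ is a rooted forest on its vertices in which every edge of $G$ joins a vertex to one of its ancestors. Roots have depth $1$, the height is the largest depth, and $U_v$ consists of $v$ and its descendants. The least height is the \emph{tree-depth} $\td(G)$ \cite{NO}. Depth first search shows that $\td(G)$ is at most the number of vertices of a longest path. For chordal $G$, making the last earlier neighbor of each vertex its parent gives an elimination forest whose edges belong to $G$ \cite{VA}. We call such a forest \emph{perfect}.

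\begin{example}
The path is chordal and $\td(P_p)=\lceil\log_2(p+1)\rceil$. A graph in which removing $k$ hubs leaves components of size at most $b$ has tree-depth at most $k+b$, and need not be chordal.
\end{example}

\section{Distortion in tree models}\label{trees}

In this section we bound the distortion of all forests and match the bound on the path.

\begin{theorem}\label{thm1}
(a) Every forest $T$ on $p$ vertices satisfies $\delta(T)\le\sqrt2\,(1+\Gamma_T)$, where
\[
\Gamma_T^2=\min\big\{1+(\sqrt2-1)^2\log_2p,\ \td(T)\big\}.
\]
(b) Let $r,N\ge1$ be integers and $\Gamma^2=1+(\sqrt2-1)^2r$. If $p\ge2^{r+1}N$, then
\[
\delta(P_p)\ge\frac{\sqrt2\,\Gamma}{1+2\Gamma/\sqrt N}.
\]
\end{theorem}

We first record the consequences. Taking $N=r^3$ and the largest admissible $r$ gives the following.

\begin{corollary}\label{cor1}
As $p\to\infty$, all limit points of
\[
\delta(P_p)-(2-\sqrt2)\sqrt{\log_2p}
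\]
lie in $[0,\sqrt2]$.
\end{corollary}

The path also shows that the order $\sqrt{\td(T)}$ in part (a) cannot be improved. By Proposition~\ref{basic}(ii), the lower bound passes to both families used in the experiments of \cite{ZWG}. The band $|i-j|<b$, with $b\ge2$, has an induced path on at least $p/(b-1)$ vertices, and a square grid has one on at least $p/2$ vertices.

For these families the order $\sqrt{\log p}$ is again correct when $b$ is fixed, by a routine estimate. Along $K_0+e^tK_1$, $t\le0$, the speed is at most $\#\{k:\ell_k>-t\}^{1/2}+\sum_ke^{-|t+\ell_k|}$. For decreasingly sorted $\ell$, this integrates to $\sum_k(\sqrt k-\sqrt{k-1})(\ell_k)_++O(1)$. Cauchy--Schwarz and Proposition~\ref{basic}(iii) then give $\delta(G)^2\le2+2\log p$.

Both parts of the theorem rest on one mechanism. Strongly correlated variables act as a single variable, and their common variance is cheap to reduce. As it decreases the group splits in two, and the parts must then be moved separately. The price of a split is expressed by
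\[
\gamma(\mu_1,\mu_2)=\sqrt{\mu_1}+\sqrt{\mu_2}-\sqrt{\mu_1+\mu_2}.
\]
This function is nonnegative, nondecreasing in each argument, and at most $\min(\sqrt{\mu_1},\sqrt{\mu_2})$.

\begin{IEEEproof}[Proof of (a)]
Both $d^2$ and $d_T^2$ add over components, so we may assume that $T$ is a tree. The main step is to show that, for $K\in\M(T)$ and diagonal $D\succeq0$,
\begin{equation}\label{pin}
d_T(K,K+D)\le\Gamma_T\,d(K,K+D)+O(1).
\end{equation}

\emph{Step 1: normal form.} After a diagonal congruence, all variances under $K$ equal $1$ and the edge correlations $\rho_e$ are nonnegative. Put $\omega_e=-\log(1-\rho_e^2)$, $\tau_v=\log(1+D_{vv})$ and
\[
F(y)=\sum_ve^{y_v}x_v^2+\sum_{e=uv}e^{\omega_e}(x_u-x_v)^2 .
\]
Since $K\succeq I/p$ and $e^{\omega_e}(1-\rho_e)^2\le1$, formula \eqref{ar} gives $K\approx F(0)$ and $K+D\approx F(\tau)$.

Delete the edges one at a time in order of increasing $\omega_e$, and call the components that occur \emph{blocks}. Let $b(B)$ be the value $\omega_e$ of the deletion that creates $B$, with $b(T)=0$. Edges inside $B$ have $\omega_e\ge b(B)$, and edges leaving $B$ have $\omega_e\le b(B)$.

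Order the vertices by decreasing $\tau_v$. The \emph{leader} of $B$ is its first vertex $v$, and $R(B)=(\tau_v-b(B))_+$. When $B$ splits, $B_1$ denotes the part containing the leader and $B_2$ the other part, so that $R(B_1)\ge R(B_2)$. (This is the elder rule of persistent homology \cite{EH}.) Let $B^v$ be the largest block led by $v$. These blocks are $T$ and the parts $B_2$.

\emph{Step 2: the ambient distance.} In this ordering, $e^{-s_v}$ is the minimum of the quadratic form over vectors with $x_v=1$ that vanish before $v$. For $F(\tau)$ it is at least $e^{\tau_v}$. For $F(0)$ it is $\lesssim e^{b(B^v)}$, as the indicator of $B^v$ shows. By \eqref{piv},
\begin{equation}\label{amb}
\Big(R(T)^2+\sum_{\rm splits}R(B_2)^2\Big)^{1/2}\le d(K,K+D)+O(1).
\end{equation}

\emph{Step 3: a curve.} Start from $y=0$ and process $T$ by the following recursion. A block with $R(B)=0$ is skipped. Otherwise its leader $v$ has $y_v=b(B)$, and we raise $y_v$ by $t_B=R(B)-R(B_1)$, or by $t_B=R(B)$ for a singleton. If $R(B_2)>0$, then now $y_v=b(B_2)$, and we set the coordinate of the leader of $B_2$ to the same value. This jump changes $F(y)$ by a bounded factor, because the two leaders are joined by edges with $\omega_e\ge b(B_2)$. It therefore costs $O(1)$. Finally we process $B_1$ and $B_2$ concurrently, at constant speeds such that they finish together.

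Apart from the jumps, the Euclidean length of this curve in $y$ obeys
\[
\Lambda(B)=t_B+\sqrt{\Lambda(B_1)^2+\Lambda(B_2)^2}.
\]
It bounds the Riemannian length, since $F(y)\succeq\diag(e^{y_v})$.

At the end $y\le\tau$, with $y_v=\tau_v$ whenever $R(B^v)>0$ or $B^v=T$. For any other $v$ we have $\tau_v\le b(B^v)$. Hence $e^{\tau_v}x_v^2\lesssim e^{\tau_u}x_u^2+F(0)$, where $u$ leads the parent block of $B^v$ and so precedes $v$. By induction on the ordering, the final matrix is $\approx F(\tau)$.

\emph{Step 4: its length.} Give $T$ mass $1$. At each split, divide the mass $\mu$ of $B$ into masses $\mu_1,\mu_2$ proportional to $\Lambda(B_1)^2,\Lambda(B_2)^2$ (arbitrarily if both vanish). The recursion unrolls to
\begin{align*}
\Lambda(T)&=\sum_B\sqrt{\mu(B)}\,t_B\\
&=R(T)+\sum_{\rm splits}\big[\sqrt{\mu_2}R(B_2)-(\sqrt\mu-\sqrt{\mu_1})R(B_1)\big]\\
&\le R(T)+\sum_{\rm splits}\gamma(\mu_1,\mu_2)R(B_2).
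\end{align*}
By Cauchy--Schwarz and \eqref{amb}, the claim \eqref{pin} follows once $1+\sum\gamma(\mu_1,\mu_2)^2\le\Gamma_T^2$.

By Lemma~\ref{ent} and the chain rule for entropy, $\sum\gamma^2$ is at most $(\sqrt2-1)^2$ times the entropy of the singleton masses, and that entropy is at most $\log_2p$. For the other bound, fix an elimination forest of height $\td(T)$. Each block is connected, so it has a top vertex which is an ancestor of all its other vertices. Bound $\gamma^2$ by the mass of the part that misses the top of $B$. The top of that part is strictly deeper, so each vertex is counted at most $\td(T)-1$ times. This proves \eqref{pin}.

\emph{Step 5: arbitrary endpoints.} Root $T$, let $u(j)$ be the parent of $j$, and write $K_i=K(a^i,s^i)$, now with scalar coefficients $a^i_j$. Completing squares gives $S=K_0+K_1=K(\bar a,\bar s)+D$. Here $e^{-\bar s_j}=e^{-s_j^0}+e^{-s_j^1}$, the number $\bar a_j$ is the correspondingly weighted mean of $a_j^0$ and $a_j^1$, and
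\[
D=\sum_{j\ne{\rm root}}c_jx_{u(j)}^2,\qquad c_j=\frac{(a_j^1-a_j^0)^2}{e^{s_j^0}+e^{s_j^1}} .
\]
As $K_0\preceq K_0+D\preceq2S$, \eqref{pin} takes us from $K_0$ to $K_0+D$ at cost at most $\Gamma_Td(K_0,S)+O(1)$. Since $e^{-s_j^0}(\bar a_j-a_j^0)^2\le c_j$, we have $K_0+D\approx K(\bar a,s^0)+D$. Now move $s^0$ linearly to $\bar s$. By \eqref{metric} and Proposition~\ref{basic}(i), this reaches $S$ at cost at most $\|(s^0-s^1)_+\|+O(1)$. Doing the same from $K_1$, and using Proposition~\ref{basic}(iii) and \eqref{piv}, we obtain $d_T\le\sqrt2(\Gamma_T+1)d+O(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Let $m=2^r$. By Proposition~\ref{basic}(ii) we may take $p=1+(2m-1)N$. The model is $x_j=a_jx_{j-1}+e^{s_j/2}\varepsilon_j$, with $a_1=0$.

\emph{Step 1: the endpoints.} Divide $2,\dots,p$ into consecutive segments of size $N$. They are alternately \emph{marked segments}, numbered $1,\dots,m$, and \emph{gaps}, numbered $1,\dots,m-1$. Gap $i$ has level $k\in\{0,\dots,r-1\}$ if $i$ is an odd multiple of $m/2^{k+1}$, and then we put
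\[
\gamma_i=\gamma(2^{-k-1},2^{-k-1})=(\sqrt2-1)2^{-k/2}.
\]
Thus $1+\sum_i\gamma_i^2=\Gamma^2$. For large $L$, set $s_1=L$, $s_j=\gamma_iL$ on gap $i$, and $s_j=0$ on the marked segments. Let $K_0$ have $a_j=1$ for all $j\ge2$. Let $K_1$ be the same, except that $a_j=-1$ on the marked segments.

For any choice of one index $j_i$ in each marked segment, $K_0+K_1\approx K_0+\sum_ix_{j_i}^2$. Under $K_0$, the variable $x_{j_1}$ and the increments $x_{j_{i+1}}-x_{j_i}$ are independent, with variances $\approx e^L$ and $\approx e^{\gamma_iL}$. Taking increments is a fixed invertible map, so the eigenvalues of the covariance of $(x_{j_i})$ have these same orders. Hence $\|\ell_+\|=\Gamma L+O(1)$. A diagonal sign change swaps $K_0$ and $K_1$, and therefore
\begin{equation}\label{dist}
d(K_0,K_1)=\sqrt2\,\Gamma L+O(1).
\end{equation}

Take any curve from $K_0$ to $K_1$ in $\M(P_p)$, parametrized by arc length $t\in[0,\Lambda]$. We may assume $\Lambda\le L^2$.

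\emph{Step 2: correlated variables move together.} Let $y_j=\log\Var(x_j)$ and $I_j=y_j-s_j\ge0$. Differentiating $e^{y_j}=a_j^2e^{y_{j-1}}+e^{s_j}$ gives
\[
\dot y_j-\dot y_{j-1}=e^{-I_j}(\dot s_j-\dot y_{j-1})+2a_j\dot a_je^{y_{j-1}-y_j}.
\]
At unit speed we have $|\dot y_{j-1}|\le1$ and, by \eqref{metric}, $|\dot s_j|\le1$ and $2\dot a_j^2e^{y_{j-1}-s_j}\le1$. Since also $a_j^2e^{y_{j-1}}\le e^{y_j}$,
\begin{equation}\label{freeze}
|\dot y_j-\dot y_{j-1}|\le4e^{-I_j/2}.
\end{equation}

Declare $j$ to be \emph{cut} from the first time that $I_j\le\sqrt L$ onward. Initially only $1$ is cut, and all $y_j$ equal $L+O(1)$. The cut indices divide $\{1,\dots,p\}$ into intervals, each beginning with its only cut index, its \emph{head}. By \eqref{freeze} and $\Lambda\le L^2$, the values $y_j$ in an interval agree up to $O(1)$ until, and at, the moment it is divided.

\emph{Step 3: representatives.} Let $V_j=\int|\dot s_j|\,dt$. Minkowski's inequality and \eqref{metric} give $\sum_jV_j^2\le\Lambda^2$. Choose $j_i$ in marked segment $i$, and $g_i$ in gap $i$, with the smallest $V_j$. By Cauchy--Schwarz,
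\begin{equation}\label{reps}
\sum_i\gamma_iV_{g_i}+\frac1{\sqrt m}\sum_iV_{j_i}\le\frac{\Gamma\Lambda}{\sqrt N}.
\end{equation}
The coefficient $a_{j_i}$ changes sign, so it vanishes at some time $z_i$. Call $i$ \emph{alive} before $z_i$. At time $z_i$ we have $I_{j_i}=0$, so $j_i$ is already a head. Consequently the alive $i$ with $j_i$ in a given interval form a run of consecutive integers. We call this run the \emph{group} $Q$ of the interval, and give it mass $\mu(Q)=|Q|/m$.

\emph{Step 4: a potential.} If $j$ heads an interval with group $Q$, put $w_j(t)=\sqrt{\mu(Q)}$. Otherwise put $w_j(t)=0$. The potential $\Psi=w^Ts$ starts at $L$ and ends at $0$. The vector $w$ changes at no more than $2p$ events, which we process one at a time. They are of two kinds.

First, an index $j$ may be cut in an interval with head $l$. This divides the group into a left part of mass $\mu_1$ and a right part of mass $\mu_2$. At that moment $s_j=y_j-\sqrt L$ and $s_l\le y_l\le y_j+O(1)$. So $\Psi$ jumps by
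\begin{multline*}
\sqrt{\mu_2}\,s_j-(\sqrt{\mu_1+\mu_2}-\sqrt{\mu_1})\,s_l\\
\ge\gamma(\mu_1,\mu_2)\,y_j-O(\sqrt L).
\end{multline*}

Second, $i$ may cease to be alive. We regard its group as splitting into $\{i\}$, of mass $\mu_1=1/m$, and the rest, of mass $\mu_2$. The head is $j=j_i$ and $s_j=y_j$. So $\Psi$ jumps by
\[
\gamma(\mu_1,\mu_2)\,y_j-s_j/\sqrt m\ \ge\ \gamma(\mu_1,\mu_2)\,y_j-V_{j_i}/\sqrt m .
\]

In either case, suppose $i$ and $i+1$ belong to the group being split. Then $g_i$ lies in the interval, and
\[
y_j\ge s_{g_i}-O(1)\ge\gamma_iL-V_{g_i}-O(1).
\]
Splits with an empty part have $\gamma=0$, and the others break $\{1,\dots,m\}$ into singletons. Apply Lemma~\ref{dyadic} with $\eta_i=\gamma_iL-V_{g_i}$, and then \eqref{reps}. The jumps of $\Psi$ add up to at least $(\Gamma^2-1)L-\Gamma\Lambda/\sqrt N-O(\sqrt L)$. Hence
\begin{equation}\label{fwd}
-\int_0^\Lambda w^T\dot s\,dt\ge\Gamma^2L-\frac{\Gamma\Lambda}{\sqrt N}-O(\sqrt L).
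\end{equation}

\emph{Step 5: time reversal.} The endpoints have the same $s$ and $y$. We may therefore repeat the argument for the reversed curve, with the same representatives and times $z_i$. This yields weights $w'(t)\ge0$ for which $\int w'^T\dot s\,dt$ is at least the right side of \eqref{fwd}. For almost all $t$, $\|w\|^2$ is the fraction of $i$ with $z_i>t$, and $\|w'\|^2$ is the fraction with $z_i<t$. Both vectors are nonnegative, so $\|w'-w\|\le1$. Adding the two bounds and using $\|\dot s\|\le1$ gives
\[
\Lambda\ge2\Gamma^2L-2\Gamma\Lambda/\sqrt N-O(\sqrt L).
\]
Compare this with \eqref{dist} and let $L\to\infty$.
\end{IEEEproof}

\section{Distortion in general sparse models}\label{general}

Theorem~\ref{thm1} shows that long induced paths force distortion. In this section we prove a converse.

\begin{theorem}\label{thm2}
(a) Every graph of tree-depth $h$ satisfies $\delta(G)\le(h+1)^{h+2}$.

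(b) If $G$ is chordal with a perfect elimination forest of height $h$, then $d_G(K_0,K_1)\le5h\,d(K_0,K_1)$ for all $K_0,K_1\in\M(G)$.
\end{theorem}

\begin{IEEEproof}[Proof of (a)]
Fix an elimination forest of height $h$. Put $g=(h+1)^h$, $q=(h+1)g^2$ and $S=K_0+K_1$. We show that
\begin{equation}\label{goal}
d_G(K_0,S)\le h\sqrt q\,d(K_0,S)+O(1).
\end{equation}
By symmetry and Proposition~\ref{basic}(iii), this gives $\delta(G)\le\sqrt2\,h\sqrt q\le(h+1)^{h+2}$.

Joining every vertex to all its ancestors gives a chordal graph. So \eqref{ar} yields $K_0=\sum c_jc_j^T$ and $K_1=\sum b_jb_j^T$, with $c_j$ and $b_j$ supported on $j$ and its ancestors. Let $X(w)=\sum_jw_jb_jb_j^T$. This matrix has the zeros required by $G$ exactly when
\begin{equation}\label{fill}
\sum_{j\in U_v}w_jb_j(v)b_j(u)=0
\end{equation}
for each $v$ and each proper ancestor $u$ not adjacent to $v$. We call these the equations at $v$. The vector $w=\mathbf1$ solves all of them. Define also the pivots
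\[
\pi_v(M)=\min\{x^TMx:\ x\text{ supported on }U_v,\ x_v=1\}.
\]

\emph{Step 1: small sets.} We claim that each $v$ has a set $J_v\subset U_v$, with $|J_v|\le(h+1)g$, such that:
\begin{itemize}
\item[(A)] $\pi_v(K_0+X(\mathbf1_{J_v}))\gtrsim\pi_v(S)$.
\item[(B)] If $w\in\R^{U_v}$ solves the equations at all proper descendants of $v$, then adding a suitable vector supported on $J_v$, of norm $\lesssim\|w\|$, gives a solution of the equations at all vertices of $U_v$.
\end{itemize}

For (A), note that $1/\pi_v(S)$ is the least $\|\alpha\|^2$ over all representations of the unit vector $e_v$ as a combination, with coefficients $\alpha$, of the vectors $c_j,b_j$ ($j\in U_v$) restricted to $U_v$. For the optimal $\alpha$, the vector $(\alpha,-1)$ solves a homogeneous system as in Lemma~\ref{circ}, with its last variable attached to $v$. Some term of its conformal decomposition has last coordinate of size $\gtrsim1$. Rescaling this term represents $e_v$ by at most $g$ vectors, with coefficients of norm $\lesssim\|\alpha\|$. Put their indices in $J_v$.

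For (B), let $\mathcal W$ be the space of the vectors $w$ in question, and let $\phi:\mathcal W\to\R^h$ evaluate the equations at $v$. Among the unit norm elementary vectors of $\mathcal W$, choose at most $h$ whose images form a basis of $\phi(\mathcal W)$ of largest volume. Add their supports to $J_v$. By Cramer's rule, the image of any unit elementary vector has coefficients at most $1$ in size in this basis. A conformal decomposition of $w$ now gives (B).

Next, $\mathbf1_{U_v}$ solves the equations at all vertices of $U_v$. Decompose it conformally, and keep for each $j\in J_v$ a term with the largest $j$th coordinate. The sum $r^v$ of the terms kept solves the same equations. It has $0\le r^v\le1$, at most $q$ nonzero entries, and $r^v\gtrsim1$ on $J_v$. Apply (B) to the proper ancestors $u$ of $v$, from the parent upward. This gives a bounded correction $f^v$, supported on the union of their sets $J_u$, such that $r^v+f^v$ solves all of \eqref{fill}.

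\emph{Step 2: localization.} Let $\lambda_v=d(K_0[U_v],S[U_v])$. Subtrees with roots of equal depth give block diagonal submatrices. By Proposition~\ref{basic}(ii), for every $k$,
\begin{equation}\label{lam}
\sum_{v\text{ of depth }k}\lambda_v^2\le d(K_0,S)^2 .
\end{equation}
Let $M=K_0+X(w)$ with $0\le w\lesssim1$, and suppose that $\pi_u(M)\gtrsim\pi_u(S)$ for all proper ancestors $u$ of $v$. We claim that
\begin{equation}\label{local}
X(r^v)\lesssim e^{\lambda_v}M .
\end{equation}

Write $|x|_M^2=x^TMx$. Let $u$ be such an ancestor, let $z$ attain $\pi_u(S)$, and let $x$ be supported on $U_u$. Then
\[
|x_uz|_S^2=x_u^2\pi_u(S)\lesssim x_u^2\pi_u(M)\le|x|_M^2 .
\]
The vector $x-x_uz$ is supported on $U_u\setminus\{u\}$, where $M$ is block diagonal. Let $x'$ be its restriction to the child subtree containing $v$. This restriction does not change its products with $b_j$ for $j\in U_v$. Since $M\lesssim S$ and $X(r^v)\preceq S$,
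\[
|x'|_M\lesssim|x|_M,\qquad|x|_{X(r^v)}\le|x'|_{X(r^v)}+O(|x|_M).
\]
Given any $x$, restrict it to the tree containing $v$ and repeat this step from the root downward. We reach a vector supported on $U_v$. On such vectors $X(r^v)\preceq S\preceq e^{\lambda_v}K_0\preceq e^{\lambda_v}M$, and \eqref{local} follows.

\emph{Step 3: the curve.} We start at $w=0$ and proceed in stages $k=1,\dots,h$. Before stage $k$, the vector $w$ solves \eqref{fill}, satisfies $0\le w\lesssim1$, and has $w\gtrsim1$ on $J_u$ for all $u$ of depth less than $k$. By (A), the bound \eqref{local} holds for $M=K_0+X(w)$ and all $v$ of depth $k$. Sums below are over these $v$.

Choose $\epsilon\approx1$ with $\epsilon\sum_v|f^v|\le w/2$ entrywise. For $0\le t\le1$ put
\[
M(t)=M+\epsilon\sum_ve^{-(1-t)\lambda_v}X(r^v+f^v).
\]
Then $M(t)\succeq M/2$, so $M(t)\in\M(G)$. By \eqref{local}, $M(0)\approx M$. The weights of $M(1)$ satisfy the conditions for stage $k+1$.

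Since $\pm\epsilon X(f^v)\preceq M/2\preceq M(t)$, the corrections contribute $O(1)$ to the length. The rest of the velocity, whitened by $M(t)$, is $\sum_v\lambda_vR_v$. Here $R_v\succeq0$ has rank at most $q$, and $\sum_vR_v\preceq I$. Using $2\lambda_u\lambda_v\le\lambda_u^2+\lambda_v^2$, its squared norm is
\[
\sum_{u,v}\lambda_u\lambda_v\tr(R_uR_v)\le\sum_v\lambda_v^2\tr R_v\le q\sum_v\lambda_v^2 .
\]
By \eqref{lam}, each stage costs at most $\sqrt q\,d(K_0,S)+O(1)$.

After stage $h$ we have $M\lesssim S$ and, by (A), $\det M=\prod_v\pi_v(M)\gtrsim\det S$. Hence $M\approx S$, which proves \eqref{goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Write $K_i=K(a^i,s^i)=C_iC_i^T$ and $d=d(K_0,K_1)$. Put $W=C_1^TC_0^{-T}$ and $M=W^TW$, so that $d(I,M)=d$. Column $i$ of $W$ is supported on $U_i$. Let $\lambda_i=d(I,M[U_i])$. As in \eqref{lam}, $\sum\lambda_i^2\le d^2$ over each depth, so $\|\lambda\|^2\le hd^2$.

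Let $\nu_i=\sum_{j\ne i}W_{ji}^2$. We have $M[U_i]=W[U_i]^TW[U_i]$, and $i$ is the first vertex of $U_i$. So the $(i,i)$ entry of $M[U_i]+M[U_i]^{-1}$ is $\nu_i+W_{ii}^2+W_{ii}^{-2}\ge\nu_i+2$. This entry is at most $e^{\lambda_i}+e^{-\lambda_i}$, and therefore
\begin{equation}\label{nu}
e^{-\lambda_i}\nu_i\le(1-e^{-\lambda_i})^2\le\lambda_i^2 .
\end{equation}

First move $s^0$ linearly to $s^0-\lambda$, at cost at most $\sqrt h\,d$. Then, for $k=h,\dots,1$, move the $s_j$ of depth $k$ linearly to $s_j^1$, and afterwards move the $a_j$ of depth $k$ linearly to $a_j^1$. By \eqref{metric} and \eqref{piv}, these moves of $s$ cost at most $(\sqrt h+h)d$ in total.

While $a_j$ moves, its proper ancestors still have the parameters $(a^0,s^0-\lambda)$. For them the variables $\xi_i=(C_0^Tx)_i$ are independent with variances $e^{-\lambda_i}$, and
\[
e^{-s_j^1/2}(a_j^1-a_j^0)^Tx=-\sum_{i\ne j}W_{ji}\xi_i .
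\]
By \eqref{metric} and \eqref{nu}, the squared lengths of the $h$ moves of $a$ sum to $2\sum_ie^{-\lambda_i}\nu_i\le2hd^2$. Their total length is thus at most $\sqrt2\,hd$. Altogether $d_G\le(2\sqrt h+h+\sqrt2\,h)d\le5hd$.
\end{IEEEproof}

Call a class of graphs \emph{sparse} if some fixed complete bipartite graph is a subgraph of none of its members. Examples are planar graphs, graphs of bounded degree, and chordal graphs with cliques of bounded size.

\begin{corollary}\label{cor2}
The distortion is bounded on a sparse class if and only if the paths in its members have bounded length. For a sparse class of chordal graphs, this is also equivalent to a bound $d_G\le Cd$ at all distances, with one constant $C$ for the class.
\end{corollary}
\begin{IEEEproof}
If paths are bounded, so are the tree-depth and the height of any perfect elimination forest, and Theorem~\ref{thm2} applies. Conversely, Galvin, Rival and Sands \cite{GRS} proved that for all $t$ and $n$, a graph with a sufficiently long path contains either a complete bipartite subgraph with $t$ vertices on each side or an induced $P_n$. So a sparse class with unbounded paths has unbounded induced paths. Its distortion is unbounded by Corollary~\ref{cor1} and Proposition~\ref{basic}(ii).
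\end{IEEEproof}

Sparsity cannot be dropped, since complete graphs have long paths and distortion $1$.

\section{Discussion}\label{disc}

Chordality makes the MGGD problem convex in the Cholesky factor for $\beta\ge1/2$ \cite{ZWG}, but it does not keep the model close to being geodesically convex. For sparse graphs that property is decided by path length.

Our results describe the worst case. The pairs in Theorem~\ref{thm1}(b) are badly conditioned, and the additive constants behind Theorems~\ref{thm1}(a) and~\ref{thm2}(a) depend on $p$. Only Theorem~\ref{thm2}(b) is an upper bound at all distances, and we do not know whether such a bound holds without chordality. We also do not know the leading constant for wider bands, or whether the dependence on tree-depth in Theorem~\ref{thm2}(a) can be made polynomial, as it is for forests.

\appendix
This appendix contains the three lemmas used above.

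\begin{lemma}\label{ent}
If $a,b\ge0$ and $a+b=1$, then
\[
\gamma(a,b)^2\le(\sqrt2-1)^2(-a\log_2a-b\log_2b).
\]
\end{lemma}
\begin{IEEEproof}
Let $\Phi(a)$ be the right side minus the left. It is symmetric about $1/2$, and $\Phi(0)=\Phi(1/2)=\Phi'(1/2)=0$. With $u=\sqrt a+\sqrt b$, differentiation gives
\[
ab\,\Phi''(a)=\frac u2-\frac1{u+1}-\frac{(\sqrt2-1)^2}{\log2},
\]
which increases on $(0,1/2]$. So $\Phi$ is first concave and then convex there. On the convex part it lies above its tangent at $1/2$, which is zero. On the concave part it lies above a nonnegative chord.
\end{IEEEproof}

\begin{lemma}\label{dyadic}
Let $m$, $\mu$ and $\gamma_i$ be as in the proof of Theorem~\ref{thm1}(b). Break $\{1,\dots,m\}$ into singletons by repeatedly splitting a run $Q$ into two nonempty runs $Q_1,Q_2$. For all real $\eta_1,\dots,\eta_{m-1}$,
\[
\sum_{\rm splits}\gamma\big(\mu(Q_1),\mu(Q_2)\big)\max_{i:\,i,i+1\in Q}\eta_i\ \ge\ \sum_i\gamma_i\eta_i .
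\]
\end{lemma}
\begin{IEEEproof}
On each side the coefficients telescope to $\sqrt m-1$, so we may add a constant and assume $\eta\ge0$. By integrating over level sets, we may assume that $\eta$ is the indicator of a set $E$ of gaps.

The left side then telescopes to $\sum_Q\sqrt{\mu(Q)}-1$, taken over the maximal runs that occur and have no gap of $E$ inside. These runs refine the partition cut out by $E$. By subadditivity of the square root, passing to that partition does not increase the sum.

Now build that partition by inserting the gaps of $E$ in order of increasing level. When gap $i$ of level $k$ is inserted, the pieces on its two sides each have mass at least $2^{-k-1}$. By monotonicity of $\gamma$, the sum grows by at least $\gamma_i$.
\end{IEEEproof}

An \emph{elementary vector} of a subspace of $\R^n$ is a nonzero vector of minimal support. Every vector $w$ in the subspace has a \emph{conformal decomposition}: it is a sum of at most $n$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $w$ \cite{Rock}. The next lemma adapts the induction used for tree-fold integer programs \cite{EHK}.

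\begin{lemma}\label{circ}
Attach variables, and at most $h$ homogeneous linear equations, to each vertex of a rooted forest of height at most $h$. Suppose that the equations at $v$ involve only variables attached to $U_v$. Then every elementary solution has at most $(h+1)^h$ nonzero entries.
\end{lemma}
\begin{IEEEproof}
We prove the bound $(h+1)^k$ for height $k$ by induction. An elementary solution $w$ is supported in one tree. Without the equations at the root, the system of that tree separates into those of the child subtrees and free variables. So $w$ is a conformal sum of solutions of this smaller system, each with at most $(h+1)^{k-1}$ nonzero entries. Their images under the root equations sum to zero in $\R^h$. By Carath\'eodory's theorem, a convex combination of at most $h+1$ of them solves the whole system. By conformality it is nonzero and its support lies in that of $w$. By minimality the two supports are equal.
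\end{IEEEproof}

\end{document}
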